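# Online Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online metric facility location when every site has its own opening cost and its own hard capacity. For $n$ unit demands arriving in random order, we give an $O(\log n)$-competitive algorithm which never exceeds a capacity; this ratio is optimal. We also give an $O(1)$-competitive algorithm which exceeds capacities by at most a factor of two. Neither algorithm needs to know $n$. If $n$ is known and $b$ demands in total may be placed beyond capacity, the optimal random-order ratio is $\Theta(1+\log\frac{n}{b+1})$. For adversarial order we obtain ratio $O(\log n)$ with capacities enlarged by a factor of sixteen. Apart from the tradeoff in $b$, the results extend to facilities whose cost is an arbitrary nondecreasing function of their load.

## 1. Introduction

A network which grows one client at a time must decide where to install servers and which server each client will use. Real servers fill up. A machine room has limited space and power, and the next usable room may be distant or expensive. A careless connection therefore costs more than its cable, since it may take a place which a later client needs.

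This is *facility location with hard capacities*. We are given a finite set of sites in a metric space with distance $d$. Site $i$ can be opened once, for cost $f_i\ge0$, and can then serve at most $u_i\in\{1,2,\dots,\infty\}$ demands. There are $n\le\sum_i u_i$ unit demands. We minimize the cost of the open facilities plus the service cost, which is the sum of the distances from demands to their facilities. We write OPT for the optimum. Offline, Pál, Tardos, and Wexler [13] found a constant approximation. Mahdian and Pál [11] extended this to *universal* facility location, where each site charges a nondecreasing function of its load.

Online, each demand must be assigned when it arrives, and both assignments and openings are permanent. The input is fixed before the algorithm makes its random choices. In the *random-order* model the demands are then permuted uniformly. An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{OPT}$. When we grant the algorithm extra capacity, OPT still obeys the original capacities.

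Two extreme cases are well understood. With infinite capacities, Meyerson [12] proved a constant ratio for random order and $O(\log n)$ for adversarial order. The constants have since been improved [10, 7, 14], and Fotakis [5] showed that the adversarial ratio is $\Theta(\log n/\log\log n)$. With zero opening costs, the problem is online metric matching. Here Raghvendra [15] obtained the optimal random-order ratio $\Theta(\log n)$, and Kalyanasundaram and Pruhs [9] obtained a constant ratio with doubled capacities.

The two theories do not combine directly. A facility location algorithm opens a facility near the right one and accepts a constant-factor detour. With capacities, that detour displaces another demand, whose own detour is longer still. Such errors compound. Even when all facilities are free, choosing the nearest one with room has a polynomial ratio in random order [6].

We show that in random order the general problem is, up to constant factors, no harder than these two special cases. Section 2 gives an $O(1)$-competitive algorithm with doubled capacities. Section 3 gives an $O(\log n)$-competitive algorithm with exact capacities. Section 4 proves the tight tradeoff between them when $n$ is known. Section 5 treats adversarial order with enlarged capacities, and section 6 treats arbitrary cost functions. All the algorithms are randomized and run in polynomial time. Their constants are large, and we have not tried to optimize them. We leave open the case of exact capacities in adversarial order, and the case where each capacity grows by a factor of only $1+\epsilon$.

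Several ingredients are borrowed. The division of a cluster into near and far demands is from [12]. Peng and Tang [14] also select sites by a penalized distance. Adding $f_i/u_i$ to distances is a standard device for soft capacities [8]. Simulating reassignments is familiar from online matching [2], and the averaging argument of section 5 is in the spirit of [9, 1].

We know of no earlier competitive algorithm for general opening costs together with hard capacities. The closest work is that of Cygan, Czumaj, Mucha, and Sankowski [4]. In their model capacities are equal and a further facility can be opened wherever one is needed, so demands never compete for a scarce site.

## 2. Doubled Capacities

We first describe a *basic algorithm*, which respects all capacities. We will show that it serves a random half of the demands for $O(\mathrm{OPT})$.

Round each positive opening cost up to a power of two, and regard sites of cost zero as open. A site is *full* once it serves $u_i$ demands. Define the length
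$$\ell(x,i)=d(x,i)+64f_i/u_i .$$
Let the price $p_i$ be $f_i$ until $i$ is opened and zero afterwards. For a demand $x$, put
$$H_x(\tau)=\min_{i\text{ not full}}\big(\ell(x,i)+\tau p_i\big),\qquad h(x)=H_x(1).$$
When $x$ arrives we draw $\tau$ uniformly from $[0,1]$. We assign $x$ to a site attaining $H_x(\tau)$, opening it if necessary.

The function $H_x$ is nondecreasing and piecewise linear. Except at its breakpoints, its slope is the price of the chosen site. The expected opening cost is therefore $H_x(1)-H_x(0)\le h(x)$. The length of the assignment is always at most $h(x)$. In any fixed state we also have $h(x)\le h(y)+d(x,y)$.

Let $X$ be the sum of the values $h(x)$, each taken when $x$ arrives. The expected cost of the algorithm is at most $2E[X]$. Each of the $u_i$ demands at a full site has length at least $64f_i/u_i$, so
$$\text{the facilities which become full cost at most }X/64\text{ in total.}\tag{1}$$

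The plan of the analysis is as follows. A demand near an optimum facility is expensive only if it has a proportionate chance of opening a much better facility than those available. Such an opening need not be repeated unless the new facility fills up, and then (1) pays for it.

Let $\delta(x)$ be the least length from $x$ to an open site which is not full, or infinity if there is none. Fix a site $c$ and a number $\rho\ge0$. We call the opening of $i$ by $x$ *useful for $(c,\rho)$* if
$$\ell(x,c)\le\rho,\qquad f_i\le f_c,\qquad \ell(x,i)<\delta(x)-4\rho .$$

**Lemma 2.1** *Suppose $c$ is not full and $\ell(x,c)\le\rho$. Let $w$ be the expected amount spent on an opening useful for $(c,\rho)$ if $x$ arrives now. Then $h(x)\le6\rho+w$.*

**Proof:** We have $h(x)=H_x(0)+\int_0^1H_x'(\tau)\,d\tau$ and $H_x(\tau)\le\rho+\tau f_c$. Values of $\tau$ which open nothing contribute zero to the integral, and useful openings contribute $w$. Two cases remain.

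Suppose $\tau$ opens a site $i$ with $f_i>f_c$. By the rounding, $f_i\ge2f_c$. Thus $2\tau f_c\le H_x(\tau)\le\rho+\tau f_c$, which gives $H_x(\tau)\le2\rho$. Since $H_x$ is nondecreasing, these values contribute at most $2\rho-H_x(0)$.

Suppose $\tau$ opens a site $i$ with $\ell(x,i)\ge\delta(x)-4\rho$. Then $\delta(x)-4\rho\le H_x(\tau)\le\delta(x)$, so these values contribute at most $4\rho$. ■

**Lemma 2.2** *In any run, the facilities which were opened usefully for $(c,\rho)$ and never become full cost at most $2f_c$ in total.*

**Proof:** Suppose two of them have equal cost, with $x$ opening $i$ and a later demand $y$ opening $j$. We have $d(x,y)\le2\rho$. Both sites had the same price when $x$ arrived, so $\ell(x,i)\le\ell(x,j)$. When $y$ arrives, $i$ is open and not full, and hence
$$\delta(y)\le\ell(y,i)\le\ell(x,j)+2\rho\le\ell(y,j)+4\rho .$$
This contradicts the usefulness of the second opening. The costs are thus distinct powers of two, each at most $f_c$. ■

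We next measure the harm which our assignments do to future demands. A *reservation* assigns every demand which has not yet arrived to a site, within the capacity which is still unused.

**Lemma 2.3** *Suppose we have a reservation, and $x$ arrives and is assigned to any site $i$ with room. There is a new reservation whose total length is larger by at most $\ell(x,i)$, and in which no site has more reserved demands than before. The same holds with $d$ in place of $\ell$.*

**Proof:** Remove $x$ from its reserved site $c$. If the result is infeasible, then $i\ne c$ and site $i$ has one reserved demand too many. Move one such demand $y$ to $c$. Since $\ell(y,c)\le\ell(y,i)+\ell(x,i)+\ell(x,c)$, the total grows by at most $\ell(x,i)$. The argument for $d$ is identical. ■

Our own cost thus feeds back into the cost of later demands. Random order spreads this feedback over everyone who has yet to arrive. During the first half of the sequence, the fraction which returns to us is at most $\ln2<1$.

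**Lemma 2.4** *Suppose the basic algorithm receives $T\le\lceil n/2\rceil$ of the $n$ demands, drawn uniformly without replacement. Its expected cost is at most $\beta\cdot\mathrm{OPT}$, where $\beta=24000$.*

**Proof:** Fix an optimum solution for all $n$ demands. Let $F$ be its rounded facility cost, $C$ its service cost, and $L\le C+64F$ its total length. Suppose its facility $c$ serves $m_c\ge1$ demands, and let $\rho_c$ be twice their average length. Then $\sum_c m_c\rho_c=2L$. Let $I_c$ contain the $\lceil m_c/2\rceil$ of these demands which are nearest to $c$. Each $y\in I_c$ has $\ell(y,c)\le\rho_c$.

Start with the optimum as a reservation and update it by lemma 2.3. Consider the moment before step $t$. Let $R$ be the set of $n-t+1$ demands which have not arrived, and let $X_{t-1}$ be the part of $X$ accumulated so far. The reservation has length at most $L+X_{t-1}$, uses only optimum facilities, and places at most $m_c$ demands at $c$.

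For $y\in I_c\cap R$, let $w(y)$ be the quantity of lemma 2.1 for the pair $(c,\rho_c)$. Put $w(y)=0$ for all other demands. Call $c$ *depleted* if $|I_c\cap R|<|I_c|/4$.

Let $x\in R$ be reserved at $c$, so that $c$ is not full. If $c$ is depleted, we use $h(x)\le\ell(x,c)+f_c$. Otherwise, lemma 2.1 gives, for each $y\in I_c\cap R$,
$$h(x)\le d(x,y)+h(y)\le\ell(x,c)+7\rho_c+w(y).$$
There are at least $m_c/8$ choices of $y$. Averaging over them and summing over $x$ yields
$$\sum_{x\in R}h(x)\le15L+X_{t-1}+8\sum_{y\in R}w(y)+\sum_{c\text{ depleted}}m_cf_c .\tag{2}$$

Fewer than $n/2$ demands have arrived. The number of these in $I_c$ is hypergeometric, with mean at most $|I_c|/2$ and variance at most $|I_c|/4$. By Chebyshev's inequality, $c$ is depleted with probability at most $4/|I_c|\le8/m_c$. The last term of (2) therefore has expectation at most $8F$.

The next demand is uniform in $R$. We divide (2) by $n-t+1$, take expectations, and sum over $t\le T$. The left side becomes $E[X]$. The terms $w(y)$ add up to the expected cost of the useful openings made by the sets $I_c$. These sets are disjoint, so lemma 2.2 and (1) bound this cost by $2F+E[X]/64$. Since $T\le(n+1)/2$,
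$$\sum_{t=1}^{T}\frac1{n-t+1}\le1,\qquad\sum_{t=2}^{T}\frac1{n-t+1}\le\ln2 .$$
Using $X_0=0$ and $X_{t-1}\le X$, we obtain
$$E[X]\le15L+24F+\big(\ln2+\tfrac18\big)E[X].$$
The expectation is finite and $\ln2+\frac18<\frac56$, so $E[X]\le90L+144F$. The expected cost is at most $2E[X]\le180C+11808F$. Finally, $F$ is at most twice the true facility cost of the optimum. ■

**Theorem 2.1** *For random order there is an $O(1)$-competitive algorithm which places at most $2u_i$ demands at each site $i$. It does not need to know $n$.*

**Proof:** Run two independent copies of the basic algorithm, each with the original capacities. Give the odd-numbered arrivals to one and the even-numbered arrivals to the other. Each copy receives at most $\lceil n/2\rceil$ demands drawn uniformly without replacement. The expected total cost is at most $2\beta\cdot\mathrm{OPT}$. ■

## 3. Exact Capacities

Without a second copy, we could apply lemma 2.4 to half of the demands, then to half of the rest, and so on. However, each application may multiply the optimum of the remaining instance by a constant. After $\log n$ rounds this bound is polynomial in $n$.

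We will prevent this by periodically replacing all past assignments with a good offline solution. The replacement takes place only in a *virtual* assignment. Our first lemma shows that the real assignment can follow the virtual one at an additive cost.

**Lemma 3.1** *Suppose a feasible virtual assignment is maintained by two operations. An append assigns the newly arrived demand to a site with room. A replacement changes to another feasible assignment of the same demands. Then we can assign the demands permanently and feasibly, using only sites which the virtual assignment has used. Our service cost is at most the sum of the append distances plus, for each replacement, the old and new virtual service costs.*

**Proof:** View site $i$ as $u_i$ slots. Let $U$ be the slots really occupied and $V$ the slots virtually occupied. Let $\Phi$ be the least total distance of a bijection $\pi:U\to V$. By the triangle inequality we may assume that $\pi$ fixes $U\cap V$.

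Suppose $x$ is appended at slot $s\notin V$. If $s\notin U$, we give $s$ to $x$, and $\Phi$ does not increase. Otherwise $\pi(s)\in V\setminus U$, and we give $\pi(s)$ to $x$. This costs at most $d(x,s)+d(s,\pi(s))$. Both $s$ and $\pi(s)$ now lie in $U\cap V$, so $\Phi$ falls by at least $d(s,\pi(s))$.

At a replacement, pair the old and new virtual slots of each demand. This shows that $\Phi$ grows by at most the sum of the two service costs. Since $\Phi$ starts at zero and is never negative, the claim follows. ■

We use the following result of [13]: in polynomial time one can find a feasible offline solution within a constant factor $\alpha$ of optimum (see also [3]). That algorithm may split demands, but unit demands can be assigned integrally at no extra cost by a minimum cost flow.

The virtual assignment is built in *phases*. Phase $p$ starts from a *plan*, which is a feasible solution of cost $Z^{(p)}$ for the demands so far. The first plan is empty. During the phase we append demands using a fresh copy of the basic algorithm. This copy is given the capacities which the plan leaves unused, and it pays again for any site it opens. Let $Y^{(p)}$ be its cost.

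We really open every facility which the virtual assignment uses. Openings and appends cost at most $\sum_p(Z^{(p)}+Y^{(p)})$. So do the old assignments at replacements, and so do the new ones. By lemma 3.1,
$$\text{real cost}\le3\sum_p\big(Z^{(p)}+Y^{(p)}\big).\tag{3}$$

**Lemma 3.2** *Let $D$ be a set of demands with optimum $\mathrm{OPT}(D)$. Suppose a plan of cost $Z$ serves all but $r$ of them, and those $r$ arrive in random order. A phase starting from this plan serves the next $\lceil r/2\rceil$ demands for expected cost at most $\beta(\mathrm{OPT}(D)+Z)$.*

**Proof:** Take the optimum for $D$ as a reservation. Apply lemma 2.3, with distances $d$, to the assignments of the plan one at a time. The result serves the other $r$ demands within the unused capacity. It uses only optimum facilities, and its total cost is at most $\mathrm{OPT}(D)+Z$. Now apply lemma 2.4. ■

Since we do not know $n$, we will end a phase when it becomes expensive. Let $\mathrm{OPT}_t$ be the optimum for the first $t$ demands, which is nondecreasing in $t$. Put $\lambda=4\beta(1+\alpha)$.

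When demand $t$ arrives, we compute an offline solution for the first $t$ demands. Its cost $Z_t$ satisfies $\mathrm{OPT}_t\le Z_t\le\alpha\,\mathrm{OPT}_t$. We then simulate the next step of the basic algorithm. If the cost of the current copy, including this step, is at most $\lambda Z_t$, we accept the step. Otherwise we discard it and *restart*, beginning a new phase with the offline solution as its plan. A restart consists of a replacement for the first $t-1$ demands followed by an append.

**Lemma 3.3** *Fix $\theta>0$. The expected number of restarts at times $t$ with $\theta/2<\mathrm{OPT}_t\le\theta$ is at most $2\log_2n+3$.*

**Proof:** Let $\nu$ be the largest $t\le n$ with $\mathrm{OPT}_t\le\theta$, and let $D$ be the set of the first $\nu$ demands. Since $\mathrm{OPT}_t$ is monotone, permuting the first $\nu$ demands changes neither $\nu$ nor $D$. Conditioned on $\nu$ and $D$, the demands of $D$ therefore arrive in uniformly random order.

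Consider a restart at a time $t<\nu$ with $\mathrm{OPT}_t>\theta/2$, and condition also on the history up to that time. Let $r=\nu-t$. The new plan costs at most $\alpha\theta$. By lemma 3.2, the new copy would serve the next $\lceil r/2\rceil$ demands for expected cost at most $\beta(1+\alpha)\theta$ if it were never interrupted. By Markov's inequality, this cost is at most $\lambda\theta/2$ with probability at least one half. Every later value $Z_{t'}$ exceeds $\theta/2$, so in that event none of these demands causes a restart.

Call the restart *successful* if no restart occurs during the next $\lceil r/2\rceil$ demands. A success at least halves $r$, so there are at most $\log_2n+1$ successes. Each restart before time $\nu$ succeeds with conditional probability at least one half. Their expected number is thus at most $2(\log_2n+1)$. There may be one more restart at time $\nu$. ■

**Theorem 3.1** *For random order there is an $O(\log n)$-competitive algorithm which never exceeds any capacity. It does not need to know $n$.*

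**Proof:** A phase which ends with a restart at time $t$ has $Z^{(p)}+Y^{(p)}\le(1+\lambda)\alpha\,\mathrm{OPT}_t$. The last phase satisfies the same bound with OPT. By (3), the real cost is at most
$$3(1+\lambda)\alpha\Big(\mathrm{OPT}+\sum_{\text{restarts }t}\mathrm{OPT}_t\Big).$$
This is zero if $\mathrm{OPT}=0$. Otherwise, apply lemma 3.3 with $\theta=2^{-a}\,\mathrm{OPT}$ for $a=0,1,2,\dots$. The sum over restarts has expectation at most $2(2\log_2n+3)\,\mathrm{OPT}$. ■

## 4. Bounded Overflow

Define the *overflow* of an assignment to be the total amount by which loads exceed capacities. We now allow overflow at most $b$, where $0\le b<n$, and assume that $n$ is known. We will determine the best ratio for every $b$. The case $b=0$ of the lower bound is known from online matching [15], and it shows that theorem 3.1 is optimal.

**Theorem 4.1** *For random order and known $n$, there is an $O(1+\log\frac n{b+1})$-competitive algorithm with overflow at most $b$. It places at most $2u_i$ demands at each site $i$.*

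**Proof:** Use the phases of section 3, but end them by counting. A phase which begins with $r$ demands outstanding serves $\lceil r/2\rceil$ of them. The next plan is an $\alpha$-approximate solution for the demands so far. By lemma 3.2, each phase contributes $O(\mathrm{OPT})$ to (3) in expectation.

Stop after $1+\lfloor\log_2\frac n{b+1}\rfloor$ phases. A fixed number of demands remains, and it is at most $\min(b,n/2)$. Give these to an independent copy of the basic algorithm with the original capacities. They form a uniform sample without replacement from all $n$ demands, so lemma 2.4 bounds their expected cost by $\beta\cdot\mathrm{OPT}$. Only these demands can create overflow. ■

**Theorem 4.2** *In random order, every algorithm whose overflow is always at most $b$ has competitive ratio $\Omega(1+\log\frac n{b+1})$, even if it knows $n$.*

**Proof:** Instances with infinite capacities show that the ratio is at least one. We may thus assume that $n/(b+1)$ exceeds a large constant. Put $s=2b+1\le n/2$.

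Take $n$ sites with capacity one and cost zero, and let all distinct points be at distance one. Place $s$ demands, called *strangers*, away from the sites. Place the other $n-s$ demands at distinct sites chosen uniformly at random. The optimum is $s$.

Consider step $t$, and suppose $r=n-t+1$ is at most $n/4$. With probability at least one half, demand $t$ is not a stranger. Condition on this event, and let $A$ be the number of earlier strangers. Then $E[A]=s(t-1)/(n-1)\ge3s/4$.

Given the history, demand $t$ is uniform among the $r+A$ sites where no demand has appeared. The algorithm has used at least $t-1-b$ distinct sites, while demands have appeared at only $t-1-A$ sites. So at least $A-b$ of the $r+A$ candidates are occupied. Overall, demand $t$ appears at an occupied site with probability at least
$$\frac12\cdot\frac{3s/4-b}{r+s}\ge\frac{s}{8(r+s)} .$$
Such a demand either pays one or increases the overflow. Summing over $r\le n/4$ shows that the expected cost is at least $\frac s8\ln\frac n{8s}-b$. Some fixed placement of the demands therefore forces ratio at least $\frac18\ln\frac n{8s}-\frac12$. ■

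## 5. Adversarial Order

When the adversary chooses the order, two steps of lemma 2.4 fail. Near demands no longer arrive in proportion to far ones, and the harm caused by full facilities is no longer spread evenly. We handle the first problem with $O(\log n)$ radii around each optimum facility, as in [12]. Extra capacity handles the second.

**Theorem 5.1** *For every fixed order, the basic algorithm run with capacities $16u_i$ is $O(\log n)$-competitive.*

**Proof:** Lengths and fullness now refer to the enlarged capacities. Let $F$ and $L$ be the rounded facility cost and the total length of an optimum solution for the original capacities. Both are $O(\mathrm{OPT})$.

The optimum facilities have enlarged capacity at least $16n$ in total, so some of them never become full. Let $g(x)$ be the least length from $x$ to one of these, and let $G=\sum_xg(x)$.

Suppose the optimum serves $x$ at $c$. If $c$ never becomes full, then $g(x)\le\ell(x,c)$. Otherwise the algorithm places $16u_c$ demands $y$ at $c$, and each of them satisfies
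$$g(x)\le\ell(x,c)+\ell(y,c)+g(y).$$
We average over $y$ and sum over $x$. The optimum serves at most $u_c$ demands at $c$, so $G\le L+(X+G)/16$. It follows that $G\le(16L+X)/15$.

When $x$ arrives, let $c$ be the optimum facility of least length from $x$ among those not yet full. Put $e=\ell(x,c)$, so that $e\le g(x)$. If $e\ge f_c$, then $h(x)\le2e$. Otherwise let $\rho$ be the smallest of the numbers $2^{-a}f_c$, for integers $0\le a\le\lceil\log_2n\rceil$, which is at least $e$. Then $\rho\le2e+f_c/n$, and lemma 2.1 gives
$$h(x)\le12e+6F/n+w .$$
The pair $(c,\rho)$ is determined before $x$ draws its random number. The terms $w$ therefore sum, in expectation, to the cost of the corresponding useful openings. By lemma 2.2 and (1),
$$E[X]\le12E[G]+6F+2F\big(\lceil\log_2n\rceil+1\big)+E[X]/64 .$$
Substituting the bound on $G$ and using $\frac{12}{15}+\frac1{64}<1$ gives $E[X]=O(L+F\log n)$. ■

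No amount of extra capacity can reduce this ratio below $\Omega(\log n/\log\log n)$, since that bound holds with infinite capacities [5].

## 6. Arbitrary Cost Functions

Suppose now that site $i$ charges $\phi_i(z)$ when it ends with $z$ demands. We assume that $\phi_i(0)=0$ and that $\phi_i$ is a nondecreasing step function with finitely many steps, possibly reaching infinity. This includes hard capacities, economies of scale, congestion costs, and mixtures of these. Enlarging capacities by a factor $K$ now means charging the algorithm $\phi_i(\lceil z/K\rceil)$.

**Theorem 6.1** *Theorems 2.1, 3.1, and 5.1 hold for arbitrary cost functions, with $K=2$, $K=1$, and $K=16$ respectively.*

**Proof:** Replace site $i$ by several sites at the same point. For each integer $a$, create a site of cost $2^a$ whose capacity is the number of loads $z\ge1$ with $2^{a-1}<\phi_i(z)\le2^a$. Also create a free site whose capacity is the number of loads $z\ge1$ with $\phi_i(z)=0$. Omit sites of capacity zero.

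A load $z$ of finite cost fits in the new sites up to and including the one which counts $z$. Together they cost at most $4\phi_i(z)$. The new optimum is thus at most four times the old one.

Conversely, suppose our algorithm places $z$ demands at the new sites for $i$, and the most expensive site it opens there costs $q$. The total capacity of the sites of cost at most $q$ equals the number of loads $z'\ge1$ with $\phi_i(z')\le q$. The algorithm exceeds these capacities by at most a factor $K$, so $\phi_i(\lceil z/K\rceil)\le q$. Its cost in the original instance is therefore at most its cost in the new one. ■

Our results also have an offline consequence. With $m$ sites, the basic algorithm takes $O(m)$ time per demand. Shuffling the demands and applying theorem 2.1 gives a solution of expected cost $O(\mathrm{OPT})$ which at most doubles each hard capacity. The running time is $O(nm)$, which is linear in the size of the table of distances from demands to sites.

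## References

[1] S. Arndt, J. Ascher, and K. Pruhs. Resource augmentation analysis of the greedy algorithm for the online transportation problem. *Proceedings of the Latin-American Algorithms, Graphs and Optimization Symposium*, 2023.

[2] N. Bansal, N. Buchbinder, A. Gupta, and J. Naor. A randomized $O(\log^2k)$-competitive algorithm for metric bipartite matching. *Algorithmica*, 2014.

[3] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. *Proceedings of the 20th European Symposium on Algorithms*, 2012.

[4] M. Cygan, A. Czumaj, M. Mucha, and P. Sankowski. Online facility location with deletions. *Proceedings of the 26th European Symposium on Algorithms*, 2018.

[5] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.

[6] M. Gairing and M. Klimm. Greedy metric minimum online matchings with random arrivals. *Operations Research Letters*, 2019.

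[7] Y. Huang and S. H.-C. Jiang. The power of arrival times in random-order online facility location. *arXiv:2607.10564*, 2026.

[8] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 2001.

[9] B. Kalyanasundaram and K. Pruhs. The online transportation problem. *SIAM Journal on Discrete Mathematics*, 2000.

[10] H. Kaplan, D. Naori, and D. Raz. Almost tight bounds for online facility location in the random-order model. *Proceedings of the 34th ACM-SIAM Symposium on Discrete Algorithms*, 2023.

[11] M. Mahdian and M. Pál. Universal facility location. *Proceedings of the 11th European Symposium on Algorithms*, 2003.

[12] A. Meyerson. Online facility location. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001.

[13] M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001.

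[14] B. Peng and Z. G. Tang. Random-order online facility location beyond uniform opening costs. *arXiv:2607.22496*, 2026.

[15] S. Raghvendra. A robust and optimal online algorithm for minimum metric bipartite matching. *Proceedings of APPROX/RANDOM*, 2016.
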